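\documentclass[11pt]{article}
\usepackage[left=2.9cm,right=2.9cm,a4paper,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\vek}[1]{\mathbf{#1}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\de}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}

\title{\textbf{Identification and sure screening for single-index\\ hazard rate models under dependent censoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
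\begin{abstract}
\noindent Screening methods for survival data rely on independent censoring. Under dependent censoring it is not even clear that the data determine which features affect survival. We study this question when the survival time and the censoring time follow monotone single-index hazard rate models with unknown links and are joined by an unknown smooth copula. We show that the direction of the regression coefficients for survival is identified from any open set of feature values, without exclusion restrictions, outside one explicit family of models. Within that family at most two directions fit the data, and two do fit for certain additive hazards models. For Gaussian features there are no exceptions. We also show that a pair of marginal correlations has the sure screening property whatever the copula, and that the effects on survival can be separated from those on censoring at the rate $(s\log p/n)^{1/2}$ of uncensored sparse linear regression.
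\end{abstract}

\section{Introduction}
Studies which relate a survival time to a very large number of features commonly begin by discarding the features whose marginal association with the response is weak. Fan and Lv (2008) justified this practice for linear regression through the sure independent screening (SIS) property: with large probability no relevant feature is lost, even if the dimension grows exponentially in a power of the sample size. Gorst-Rasmussen and Scheike (2013) obtained the SIS property for their FAST statistic in single-index hazard rate models with an unknown link. Their main theorem requires censoring to be unrelated to survival and to the relevant features. They also considered survival and censoring times which both follow single-index models, with coefficients $\al$ and $\be$. The population FAST statistic is then $\Sig(\zeta_1\al+\zeta_2\be)$, with $\Sig$ the feature covariance matrix and $\zeta_1,\zeta_2$ unknown constants, so the two sets of effects are confounded and may cancel. They accordingly advised caution in the presence of competing risks. Other screening methods, such as those of He et al.\ (2013) and Song et al.\ (2014), also assume some form of independent censoring.

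Competing risks raise a difficulty which goes beyond the choice of statistic. They tend to be dependent on the survival time even given the features, and the survival distribution is then in general not identified (Tsiatis, 1975). Regression structure can restore identification. This was shown by Heckman and Honor\'e (1989) and Abbring and van den Berg (2003) for models of proportional hazards type, by Lee (2006) for linear transformation models, and by Lee and Lewbel (2013) for nonparametric accelerated failure time models under a rank condition. In all of these models the features shift the latent time on some fixed scale, which fails for a general hazard link, including the additive and logistic links. Another line of work restricts the copula to be known (Zheng and Klein, 1995), parametric (Deresa and Van Keilegom, 2024), or Archimedean together with an exclusion restriction (Hiabu et al., 2025; Tedesco, 2026). For a single-index model with both link and copula unknown, the closest result that we know is that of Shih et al.\ (2026). They identify ratios of coefficients among features which are known not to affect censoring. Such knowledge is rarely available in a screening problem.

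Here we treat the model with two indices in which both links and the copula are unknown and every feature may affect both times. Our main result classifies the ways in which two such models with different index directions can produce the same data. There is only one: the two pairs of risk scores must be dual coordinates with respect to a positive definite quadratic form, and both models must belong to an explicit exceptional family. We show that this does occur, and that identification fails even for Gaussian features if censoring is left unstructured. We then turn to ultra-high dimension. The two event indicators yield a screening method with the SIS property, and the classification leads to an estimator which removes the confounding by $\be$ at no cost in rate.

\section{The model and a copula-free identity}
Let $T$ be a survival time, $C$ a censoring time and $\vek Z\in\mathbb R^p$ a vector of features. For a feature value $\vek z$, call $x:=\vek z^\top\al$ and $y:=\vek z^\top\be$ the risk scores. We assume that
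\begin{equation}\label{eq:model}
P(T>t,\,C>u\mid\vek Z=\vek z)=K\{a(t,x),\,b(u,y)\}.
\end{equation}
Here $a(t,x)=\exp\{-\int_0^t\lambda(s,x)\dd s\}$ is the survival function of a single-index hazard rate model, $b$ is of the same form with a link of its own, and $K$ is a copula which does not depend on $\vek z$. All of $\al,\be,a,b,K$ are unknown. Independent censoring is the case $K(a,b)=ab$. We observe independent replicates of $\vek Z$ and of the counting processes
\[
N^{(1)}(t):=1(T\le t,\,T\le C),\qquad N^{(2)}(t):=1(C\le t,\,C<T),\qquad 0\le t\le\tau.
\]
Throughout, smooth means infinitely differentiable, and subscripts $t,x,y$ denote partial derivatives.

\begin{assumption}\label{as:smooth}
We have $\al\ne0$. The copula $K$ is smooth on $(0,1)^2$ with positive partial derivatives $K_1,K_2$. The functions $a,b$ are smooth for $t>0$ and for $x,y$ in open intervals containing the possible risk scores, and $a_t,a_x,b_t,b_y$ are negative there.
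\end{assumption}

This is a smooth version of the monotonicity assumption of Gorst-Rasmussen and Scheike (2013). It allows positive, negative and tail dependence between $T$ and $C$. The lengths of $\al$ and $\be$ can be absorbed in the links, so only their directions are meaningful.

The conditional distribution of the data is described by the subdensities $f_1=-K_1a_t$ and $f_2=-K_2b_t$ of the two event types. Write $F_k:=\int_0^tf_k$ for the cumulative incidences, $S:=1-F_1-F_2=K\{a(t,x),b(t,y)\}$ for the probability of being at risk, and $R:=f_2/f_1$ for the ratio of the cause-specific hazards. Since $S_x=K_1a_x$ and $S_y=K_2b_y$, we have
\begin{equation}\label{eq:key}
f_1=-\phi(t,x)S_x,\qquad f_2=-\psi(t,y)S_y;\qquad\text{where }\phi:=a_t/a_x>0,\quad\psi:=b_t/b_y>0.
\end{equation}
The copula has disappeared. Thus the true risk scores are coordinates in which $S_x/f_1$ is free of $y$ and $S_y/f_2$ is free of $x$. Identities of this type underlie the work of Lee (2006) and Lee and Lewbel (2013), where the factors corresponding to $\phi,\psi$ depend on time only. In our setting they are unknown functions of two variables, and we must find all pairs of linear coordinates with the stated property.

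\section{Identification of the regression coefficients}
All proofs are in the appendix. In this section the only requirement on the features is the following.

\begin{assumption}\label{as:open}
The support of $\vek Z$ contains a nonempty open convex set $\mathcal Z$.
\end{assumption}

\subsection{The general case of two single-index models}
Suppose that $\al,\be$ are linearly independent and let $\Omega\subseteq\mathbb R^2$ be an open convex set of values of $(x,y)$. Given constants $x_0,y_0,m_1,m_2$, put
\begin{equation}\label{eq:XY}
X:=x-x_0,\qquad Y:=y-y_0,\qquad\tX:=X+m_1Y,\qquad\tY:=Y+m_2X.
\end{equation}
We call the model \emph{exceptional on} $\Omega$ if there are such constants with $m_1m_2<1$, a constant $c$ and a function $r$ such that
\[
\phi=r(t)X,\qquad\psi=r(t)Y,\qquad R=c\,\frac{Y\tY}{X\tX}\qquad\text{on }(0,\tau)\times\Omega.
\]
The first two conditions say that $a$ and $b$ are functions of $\Lambda(t)X$ and $\Lambda(t)Y$, respectively, for a common $\Lambda$ with $\Lambda'/\Lambda=r$. The following theorem is our main result. In it, $\Omega$ is the image of $\mathcal Z$ under $\vek z\mapsto(x,y)$.

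\begin{theorem}\label{thm:id}
Suppose that two models of the form \eqref{eq:model}, with coefficients $(\al,\be)$ and $(\tilde\al,\tilde\be)$, satisfy Assumptions \ref{as:smooth}--\ref{as:open} and give the same distribution of the observed data.
\begin{enumerate}
\item[(i)] If $\al,\be$ are linearly dependent, then $\tilde\al$ is a nonzero multiple of $\al$.
\item[(ii)] If $\al,\be$ are linearly independent, then the four vectors can be rescaled by positive constants so that
\[
\tilde\al=\al+m\be,\qquad\tilde\be=\be+m\al,\qquad|m|<1.
\]
Here $m=0$ unless both models are exceptional. More precisely, if $m\ne0$ there are $x_0,y_0$ and a positive function $r$ such that the four functions \eqref{eq:XY} with $m_1=m_2=m$ are positive on $\Omega$ and
\begin{equation}\label{eq:twin}
\frac{\phi}{X}=\frac{\psi}{Y}=\frac{\tilde\phi}{\tX}=\frac{\tilde\psi}{\tY}=r(t),\qquad R=\frac{Y\tY}{X\tX}\qquad\text{on }(0,\tau)\times\Omega.
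\end{equation}
In that case no third pair of directions is compatible with the data.
\end{enumerate}
\end{theorem}

Both $\mathcal Z$ and $\tau$ may be arbitrarily small, and no rank condition is needed. Each of the following conditions alone rules out the exceptional case:
\begin{enumerate}
\item[(a)] one of the risk scores ranges over the whole real line on $\mathcal Z$, as for Gaussian features;
\item[(b)] the ratio of the two cause-specific hazards changes with time at some point of $\mathcal Z$, which is a property of the observed data;
\item[(c)] one of $T$ and $C$ follows a Cox, accelerated failure time or other linear transformation model, so that $\phi_x=0$ or $\psi_y=0$.
\end{enumerate}
The analyst need not know that any of these holds, since the competing model in the theorem ranges over the whole class \eqref{eq:model}.

Outside the exceptional family, the set $\mathrm M:=\{j:\alpha_j\ne0\}$ of relevant features is therefore identified. In case (ii), equation \eqref{eq:key} then also identifies $\phi$ and hence the level curves $\dd x/\dd t=-\phi$ of $a$. Within the observation window, the data thus determine the time by which one subject has reached the same marginal survival probability as another.

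\subsection{The special case of the Lin-Ying model, and unstructured censoring}
In \eqref{eq:twin}, the vector $(\tX,\tY)$ is half the gradient of $X^2+2mXY+Y^2$. This suggests how to construct models which are not identified. They can be found among the `double' Lin-Ying models of Gorst-Rasmussen and Scheike (2013), in which both hazard rates are additive in the features.

\begin{theorem}\label{thm:sharp}
Let $p=2$.
\begin{enumerate}
\item[(i)] For every $0<|m|<1$ there are two models satisfying Assumptions \ref{as:smooth}--\ref{as:open}, with all four marginal hazard rates constant in time and affine in $\vek z$, which give the same distribution of the data and have $\al\propto(1,0)^\top$ and $\tilde\al\propto(1,m)^\top$.
\item[(ii)] Let $\vek Z$ be standard Gaussian, and allow $b(u,y)$ in \eqref{eq:model} to be replaced by an arbitrary conditional survival function $b(u,\vek z)$. Then there are two models, with $a$ and $K$ as in Assumption \ref{as:smooth}, which give the same distribution of the data on $[0,\tau]$ and have $\al=(1,0)^\top$ and $\tilde\al=(0,1)^\top$.
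\end{enumerate}
\end{theorem}

In (i), the second feature is irrelevant for survival in one model and relevant in the other, so the exception in Theorem \ref{thm:id} cannot be removed. By (ii), the index structure of the censoring time cannot simply be dropped either.

\section{Independent screening with two event indicators}
Now let $p=p_n$, the coefficients and the distribution of $\vek Z$ vary with the sample size $n$. We assume that $\vek Z$ is centered with covariance matrix $\Sig$. The functions $K,a,b$ and the distribution of $\vek V:=(\vek Z^\top\al,\vek Z^\top\be)^\top$ are held fixed, with $\mathrm{Var}(V_1)>0$. We use a two-index version of the linearity condition of Li and Duan (1989), which holds for elliptically contoured features.

\begin{assumption}\label{as:lin}
The conditional expectations $E(\vek Z|\vek V)$, $E(V_1|V_2)$ and $E(V_2|V_1)$ are linear.
\end{assumption}

Correlate the features with each of the two event indicators, and retain a feature if the combined correlation is large:
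\[
\vek d^{(k)}:=n^{-1}\sum_{i=1}^n\vek Z_iN_i^{(k)}(\tau),\qquad\widehat{\mathrm M}:=\{j:|d_j^{(1)}|+|d_j^{(2)}|>\gamma_n\}.
\]
Each population version $\de^{(k)}:=E(\vek d^{(k)})$ is confounded in the same way as the FAST statistic. However, competition between the risks determines the signs. If $\vek V$ has a nonsingular covariance matrix, Lemma \ref{lem:sign} shows that $\de^{(k)}=\Sig\bxi_k$, where
\begin{equation}\label{eq:sign}
\bxi_1=\zeta_{11}\al-\zeta_{12}\be,\quad\bxi_2=\zeta_{22}\be-\zeta_{21}\al;\qquad\zeta_{11}>\zeta_{21}\ge0,\quad\zeta_{22}>\zeta_{12}\ge0.
\end{equation}
With $\theta^0:=(\zeta_{12}/\zeta_{22},\,\zeta_{21}/\zeta_{11})\in[0,1)^2$, it follows that
\begin{equation}\label{eq:unmix}
\bxi_1+\theta_1^0\bxi_2=\nu\al,\qquad\theta_2^0\bxi_1+\bxi_2=\nu'\be;
\end{equation}
for positive constants $\nu,\nu'$ not depending on $n$. Censoring can thus hide a feature from one of the two statistics but not from both. Related uses of monotonicity are the sign results of Lo and Wilke (2017) and the invertibility of demand systems in Berry et al.\ (2013).

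\begin{theorem}\label{thm:sis}
Suppose that Assumptions \ref{as:smooth} and \ref{as:lin} hold. Then there is a constant $\nu>0$ such that
\begin{equation}\label{eq:lower}
|\delta_j^{(1)}|+|\delta_j^{(2)}|\ge\nu\,|\cov(Z_j,\vek Z^\top\al)|,\qquad j=1,\ldots,p_n.
\end{equation}
Suppose also that the $Z_j$ are uniformly sub-Gaussian and that $|\cov(Z_j,\vek Z^\top\al)|\ge c_1n^{-\kappa}$ for $j\in\mathrm M$, where $c_1>0$ and $\kappa<1/2$. If $\gamma_n=c_2n^{-\kappa}$ with $0<c_2\le\nu c_1/2$, then for some $c_3>0$,
\[
P\{\mathrm M\subseteq\widehat{\mathrm M}\ \text{ and }\ |\widehat{\mathrm M}|\le16\gamma_n^{-2}\lambda_{\max}(\Sig)\}\ge1-4p_n\exp(-c_3n^{1-2\kappa}).
\]
\end{theorem}

The SIS property therefore holds whenever $\log p_n=o(n^{1-2\kappa})$. The covariance condition is the one used by Gorst-Rasmussen and Scheike (2013) under partially random censoring, and it does not involve $\be$.

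\section{Beyond screening -- separating survival from censoring}
The set $\widehat{\mathrm M}$ will also contain features which only affect censoring. By \eqref{eq:unmix}, removing them amounts to estimating the two numbers $\theta^0$, and this is where identification is needed.

Put $\vek W:=(\vek Z^\top\bxi_1,\vek Z^\top\bxi_2)^\top$, a fixed invertible linear function of $\vek V$. Regard $S,f_1,f_2$ as functions of $(t,\vek w)$. With $\nabla$ the gradient in $\vek w$, define the $2\times2$ matrices
\[
\vek M_1:=f_1\nabla^2S-\nabla S\,(\nabla f_1)^\top,\qquad\vek M_2:=f_2\nabla^2S-\nabla f_2\,(\nabla S)^\top.
\]
A candidate $\theta$ proposes the risk scores $w_1+\theta_1w_2$ and $\theta_2w_1+w_2$, whose coordinate directions are $\vek e_1:=(1,-\theta_2)^\top$ and $\vek e_2:=(-\theta_1,1)^\top$. In terms of directional derivatives,
\begin{equation}\label{eq:bilinear}
\vek e_1^\top\vek M_1\vek e_2=f_1^2\,\partial_{\vek e_2}(\partial_{\vek e_1}S/f_1),\qquad\vek e_1^\top\vek M_2\vek e_2=f_2^2\,\partial_{\vek e_1}(\partial_{\vek e_2}S/f_2).
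\end{equation}
Both vanish at $\theta^0$, by \eqref{eq:key}. For a weight function $\omega\ge0$, this leads to the criterion
\[
Q(\theta):=\sum_{k=1}^2\int(\vek e_1^\top\vek M_k\vek e_2)^2\,\omega(t,\vek w)\,\dd t\,\dd\vek w;
\]
which is a polynomial in $(\theta_1,\theta_2)$.

\begin{algorithm}\label{alg}
Split the sample into two halves.
\begin{enumerate}
\item (\textit{Reduction}). On the first half, compute the least-squares lasso estimator $\hat\bxi_k$ in the regression of $N^{(k)}(\tau)$ on $\vek Z$, for $k=1,2$.
\item (\textit{Smoothing}). On the second half, put $\hat{\vek W}_i:=(\vek Z_i^\top\hat\bxi_1,\vek Z_i^\top\hat\bxi_2)^\top$. With $H_h:=h^{-3}H(\cdot/h)$ for a kernel $H$ on $\mathbb R^3$, let $\hat{\vek G}=(\hat g,\hat g\hat S,\hat g\hat f_1,\hat g\hat f_2)$ be the average over $i$ of
\[
\int_0^\tau H_h(t-u,\vek w-\hat{\vek W}_i)\,\big(\dd u,\ 1(T_i\wedge C_i\ge u)\dd u,\ \dd N_i^{(1)}(u),\ \dd N_i^{(2)}(u)\big).
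\]
\item (\textit{Separation}). Form $\hat Q$ from $\hat S,\hat f_1,\hat f_2$, and let $\hat\theta$ minimize it over $[0,1-1/\log n]^2$. Return $\hat\al:=\hat\bxi_1+\hat\theta_1\hat\bxi_2$ and $\hat\be:=\hat\theta_2\hat\bxi_1+\hat\bxi_2$.
\end{enumerate}
\end{algorithm}

\begin{assumption}\label{as:rate}
The vector $\vek V$ has a smooth positive density on a nonempty open convex set $\Omega$ on which the model is not exceptional. The vector $\vek Z$ is sub-Gaussian uniformly in $n$, and the eigenvalues of $\Sig$ are bounded away from zero.
\end{assumption}

Let $s_n$ be the number of features with $(\alpha_j,\beta_j)\ne(0,0)$. Suppose that $p_n\to\infty$ and that
\[
\varepsilon_n:=(s_n\log p_n/n)^{1/2}=O(n^{-\sigma})\qquad\text{for some }\sigma>0.
\]
Take the lasso penalty to be a sufficiently large constant times $(\log p_n/n)^{1/2}$, and take $h=n^{-\sigma/20}$. Let $H$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\ldots,\lceil10/\sigma\rceil$. Let $\omega$ be smooth with compact support in $(0,\tau)\times\Omega'$, where $\Omega'$ is $\Omega$ in the coordinates $\vek w$.

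\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:smooth}, \ref{as:lin} and \ref{as:rate} hold. There is a finite subset of $(0,\tau)\times\Omega'$, not depending on $n$, such that for every $\omega$ which is positive on this subset,
\[
\|\hat\al-\nu\al\|_2+\|\hat\be-\nu'\be\|_2=O_P(\varepsilon_n).
\]
If $K,a,b$ are real analytic, this holds for every $\omega\not\equiv0$. Consequently, if $\gamma_n/\varepsilon_n\to\infty$ and $\min_{j\in\mathrm M}|\alpha_j|/\gamma_n\to\infty$, then $\{j:|\hat\alpha_j|>\gamma_n\}=\mathrm M$ with probability tending to one. For fixed $p$, with ordinary least squares in step 1, the same conclusions hold with $\varepsilon_n=n^{-1/2}$.
\end{theorem}

For Gaussian features with eigenvalues bounded away from zero and infinity, and linearly independent $\al,\be$, Assumptions \ref{as:lin}--\ref{as:rate} hold automatically with $\Omega=\mathbb R^2$. The rate is the usual one for the lasso in an uncensored linear model. It is attainable because step 3 uses a fixed compact region, rather than limits at time zero or at extreme risk scores.

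\section{Discussion}
When survival and censoring each depend monotonically on one risk score, dependence between them is much less harmful to variable selection than the general theory of competing risks suggests. The relevant features are identified outside one explicit family of models. Under standard conditions on the features, they survive marginal screening and can be told apart from the features which drive censoring.

The assumptions that the copula does not vary with the features and that censoring follows a single-index model are substantive. In particular, Theorem \ref{thm:sis} does not contain the main theorem of Gorst-Rasmussen and Scheike (2013), which lets independent censoring depend arbitrarily on irrelevant features. The constants in Theorem \ref{thm:rate}, and the required support of $\omega$, depend on the links and the copula. Theorem \ref{thm:sharp}(i) shows that consistent estimation over the whole class is impossible. Algorithm \ref{alg} is designed to establish a rate, and we have not studied its finite-sample behavior. Efficient estimation, and the classification for three or more dependent risks, remain open.

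\section*{Appendix: proofs}
Assumption \ref{as:smooth} is in force throughout, and $\Omega$ is a nonempty open convex set. Put
\[
J:=S_y/S_x>0,\qquad A:=\phi_x/\phi,\qquad B:=\psi_y/\psi;
\]
so that $R=J\psi/\phi$. By \eqref{eq:key}, $S_t=\phi S_x+\psi S_y$. Differentiating this in $x$ and in $y$ gives
\begin{equation}\label{eq:evol}
(\partial_t-\phi\partial_x-\psi\partial_y)\log J=\psi_y-\phi_x.
\end{equation}
Consider competing risk scores $\tx:=x+m_1y$ and $\ty:=y+m_2x$, with $\eta:=m_1m_2<1$. Their coordinate derivatives are $(\partial_x-m_2\partial_y)/(1-\eta)$ and $(\partial_y-m_1\partial_x)/(1-\eta)$. Put
\[
u:=1-m_2J,\qquad v:=1-m_1/J;
\]
so that $(1-\eta)S_{\tx}=uS_x$ and $(1-\eta)S_{\ty}=vS_y$. The requirement that $S_{\tx}/f_1$ is free of $\ty$ and $S_{\ty}/f_2$ is free of $\tx$ then reads
\begin{equation}\label{eq:alt}
(\partial_y-m_1\partial_x)(u/\phi)=0,\qquad(\partial_x-m_2\partial_y)(v/\psi)=0.
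\end{equation}
Written out, these equations are
\begin{align}
m_2(J_y-m_1J_x)&=m_1A(1-m_2J),\label{eq:E1}\\
m_1(m_2J_y-J_x)&=m_2BJ(J-m_1).\label{eq:E2}
\end{align}
The system \eqref{eq:evol}--\eqref{eq:E2} is invariant under the exchange of $(x,\phi,m_1,J)$ and $(y,\psi,m_2,1/J)$. This is what we mean below by symmetry.

\begin{lemma}\label{lem:mono}
(i) For $t>0$, $F_1$ is strictly increasing in $x$ and nonincreasing in $y$; $F_2$ is strictly increasing in $y$ and nonincreasing in $x$; and $F_1+F_2$ is strictly increasing in both. (ii) There is a point of $(0,\tau)\times\Omega$ where $R_y>0$, and one where $R_x<0$.
\end{lemma}
\begin{proof}
A copula has $K_{12}\ge0$, so $\partial_yf_1=-K_{12}a_tb_y\le0$ and likewise $\partial_xf_2\le0$. Integrating over time gives the two weak monotonicity statements. The sum $F_1+F_2=1-S$ is strictly increasing in both scores, and subtraction gives the rest of (i). If $R_y\le0$ everywhere, then $f_1+f_2=f_1(1+R)$ is nonincreasing in $y$ on $\Omega$ for each $t<\tau$. So is its integral $1-S$, contradicting (i). The claim for $R_x$ is symmetric.
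\end{proof}

The next lemma solves \eqref{eq:alt} at a single time. Related functional equations occur in web geometry, where the harmonic configuration of four directions leads to elliptic functions (Pirio and Tr\'epreau, 2005). The condition $\eta<1$ excludes such periodic solutions here.

\begin{lemma}\label{lem:slice}
Let $0\ne\eta<1$ and fix $t$. Suppose that \eqref{eq:alt} holds and $uv\ne0$ on an open disc $D\subseteq\Omega$. Then $J,\phi,\psi$ are real analytic on $D$, and at least one of the following holds on $D$:
\begin{enumerate}
\item[(a)] $R$ is constant;
\item[(b)] $J$ is a function of just one of $x,\tx,y,\ty$;
\item[(c)] $\phi=r_1X$, $\psi=r_2Y$ and $J=m_1\tY/(m_2\tX)$, for some real $r_1,r_2,x_0,y_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The linear forms $(\ell_1,\ldots,\ell_4):=(x,\tx,y,\ty)$ are pairwise linearly independent. By \eqref{eq:alt}, there are smooth nonvanishing functions $h_1=\phi$, $h_2$, $h_3=\psi$, $h_4$ such that
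\begin{equation}\label{eq:fe}
u=h_1(\ell_1)h_2(\ell_2),\qquad v=h_3(\ell_3)h_4(\ell_4),\qquad(1-u)(1-v)=\eta.
\end{equation}

\emph{Step 1: analyticity.} Let $D_i$ be the derivative along the lines $\ell_i=\text{constant}$. Then $D_1D_2\log|u|=D_3D_4\log|v|=0$. Hence $D_1D_2J$ and $D_3D_4J$ are rational functions of $J$ and its gradient, with denominators which do not vanish on $D$. The binary quadratic forms $D_1D_2$ and $D_3D_4$ are coprime, so their multiples by linear forms span the four-dimensional space of cubic forms. Every third derivative of $J$ is therefore an analytic function of the derivatives of order at most two. Along any segment in $D$, these derivatives solve an analytic ordinary differential equation, so $J$ is analytic along the segment. Taking segments on which one factor in \eqref{eq:fe} is constant shows that each $h_i$ is analytic, and hence so is $J$.

\emph{Step 2: continuation.} Place the origin at a point of $D$. Let $\rho_i\in(0,\infty]$ be the radius of the largest complex disc about zero to which $h_i$ extends meromorphically. Suppose that some $\rho_i$ is finite. Choose $i$ to maximize $\|\ell_i\|/\rho_i$, and let $\vek e$ be the real unit vector with $\ell_i(\vek e)=\|\ell_i\|$. As no two forms are parallel, $|\ell_j(\vek e)|/\rho_j<\ell_i(\vek e)/\rho_i$ for $j\ne i$. On the complex line $z\vek e$, solve \eqref{eq:fe} for $h_i\{z\ell_i(\vek e)\}$. The result is a rational function of the other three factors, with denominator nonzero at $z=0$. It is meromorphic for $|z|<\min_{j\ne i}\rho_j/|\ell_j(\vek e)|$, which contradicts the definition of $\rho_i$. So all $h_i$ are meromorphic on $\mathbb C$, and \eqref{eq:fe} holds on $\mathbb C^2$.

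Let $P_i\subseteq\mathbb C$ be the set of zeros and poles of $h_i$. It has no accumulation point. Call $\{\ell_i=c\}$, $c\in P_i$, a marked line of type $i$. Off the marked lines, $u$ and $v$ are finite and nonzero, so $v$ omits the values $0$ and $1$.

\emph{Step 3: the case $P_3=P_4=\emptyset$.} Now $v$ is entire without zeros. If $P_2=\emptyset$, a line $x=c$ with $c\notin P_1$ meets no marked line. By Picard's theorem $v$ is constant on it, so $J$ is a function of $x$. Similarly $J$ is a function of $\tx$ if $P_1=\emptyset$. Suppose that $P_1,P_2$ are both nonempty. The function $u=1-\eta/(1-v)$ is continuous into the Riemann sphere, and every line of type 1 meets every line of type 2. Hence one of $h_1,h_2$ cannot have a zero while the other has a pole. It follows that $u$ omits $0$ or $\infty$, so $v$ omits $1-\eta$ or $1$ as well as $0$, and $v$ is constant. In all cases (b) holds. The case $P_1=P_2=\emptyset$ is symmetric.

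\emph{Step 4: the remaining case.} Consider a point where a marked line of type 1 or 2 meets one of type 3 or 4. We claim that it lies on marked lines of all four types. If it lay on only one of the types 1 and 2, then $u$ would tend to $0$ or $\infty$ at the point, and $v$ would tend to $1-\eta$ or $1$. But $v$ takes values arbitrarily near $0$ or $\infty$ in every neighborhood of a point on a line of type 3 or 4. The argument for types 3 and 4 is symmetric, and the claim follows.

Move the origin to such a point $(x_0,y_0)\in\mathbb C^2$, so that the four forms become $X,\tX,Y,\tY$ and each $P_i$ contains $0$. On the marked line $Y=0$ we have $\tX=X$, so the claim gives $P_2=P_1$. On the marked line $\tY=0$ we have $\tX=(1-\eta)X$, so $P_2=(1-\eta)P_1$. Since $0<1-\eta\ne1$ and $P_1$ does not accumulate at zero, $P_1=P_2=\{0\}$. By symmetry $P_3=P_4=\{0\}$.

On any unmarked complex line through the origin, the function $z\mapsto v(\exp(z)\vek e)$ is entire and omits $0$ and $1$, so it is constant. Thus $u$ and $v$ are homogeneous of degree zero. Letting the scale tend to zero in \eqref{eq:fe} gives
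\[
u\propto(X/\tX)^k,\qquad v\propto(Y/\tY)^l,\qquad\text{and hence}\qquad\phi\propto X^k,\qquad\psi\propto Y^l;
\]
with $k,l$ nonzero integers. As a rational function of the slope $Y/X$, $u$ takes the value $1$ at $|k|$ distinct points. Each is a pole of $v$, which has only one. So $|k|=1$, and likewise $|l|=1$. Therefore $J=(1-u)/m_2=m_1/(1-v)$ is a M\"obius function of the slope. It has its pole at the pole of $u$ and its zero at the pole of $v$, and it equals $1/m_2$ where $u=0$ and $m_1$ where $v=0$.

If $k=l=-1$, then $J\propto Y/X$ and (a) holds. If $k=l=1$, then $J=c\tY/\tX$, and the value at $X=0$ gives $c=m_1/m_2$. The point $(x_0,y_0)$ is real because $\phi,\psi$ are real on $D$, so (c) holds. If $k=1$ and $l=-1$, then $J=cY/\tX$. The value at $X=0$ gives $c=m_1/m_2$, and the value at $\tY=0$ gives $-cm_2/(1-\eta)=m_1$. Then $\eta=2$, which is excluded. The last case is symmetric.
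\end{proof}

We next use the evolution in time to eliminate alternatives (a) and (b).

\begin{lemma}\label{lem:global}
Suppose that \eqref{eq:alt} holds on $(0,\tau)\times\Omega$, where $(m_1,m_2)\ne(0,0)$ and $\eta<1$. Then $\eta\ne0$, and there are constants $x_0,y_0$ and a function $r$ such that, on $(0,\tau)\times\Omega$,
\begin{equation}\label{eq:special}
\phi=r(t)X,\qquad\psi=r(t)Y,\qquad J=\frac{m_1\tY}{m_2\tX}.
\end{equation}
In particular the model is exceptional on $\Omega$.
\end{lemma}
\begin{proof}
If $m_2=0\ne m_1$, then \eqref{eq:E1}--\eqref{eq:E2} give $A=J_x=0$. So $R_x\equiv0$, contrary to Lemma \ref{lem:mono}. The case $m_1=0$ is symmetric. Hence $\eta\ne0$. By a box we mean the product of an open time interval and an open disc in $\Omega$.

\emph{Step 1: on a box where $R_y\ne0$, $J$ is not a function of $t$ and just one of $x,\tx,y,\ty$.} Suppose first that $J=J(t,x)$, and that $J_x\ne0$ at some $(t,x)$. By \eqref{eq:E2}, $B(t,\cdot)$ is then a nonzero constant on an interval, so $\psi_y=B\psi$ varies with $y$. But \eqref{eq:evol} gives $\psi_y=\phi_x+(J_t-\phi J_x)/J$, which is free of $y$. Hence $J_x=0$.

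Suppose next that $J=J(t,\tx)$, with derivative $J'\not\equiv0$ in $\tx$. Work on a smaller box where $J'\ne0$ and $m_2J\ne1$. There \eqref{eq:E1} gives $A=0$, so $\phi$ depends on $t$ only, and \eqref{eq:E2} becomes
\begin{equation}\label{eq:E2b}
m_1(\eta-1)J'=m_2BJ(J-m_1).
\end{equation}
So $B$ is nonzero and is a function of $(t,\tx)$ as well as of $(t,y)$; hence it depends on $t$ only. Equation \eqref{eq:evol} reads $\psi(B+m_1J'/J)=(J_t-\phi J')/J$. Along a line with $t$ and $\tx$ fixed, $\psi$ varies while all other terms are constant. Thus $m_1J'=-BJ$, and \eqref{eq:E2b} gives $m_2J=1$, a contradiction.

By symmetry, each of the four cases therefore leads to $J=J(t)$. Then $B=R_y/R\ne0$, so \eqref{eq:E2} gives $J\equiv m_1$ and \eqref{eq:E1} gives $A=0$. Now \eqref{eq:evol} gives $B\psi=0$, a contradiction.

\emph{Step 2: if (c) of Lemma \ref{lem:slice} holds at time $t$ on a disc where $uv\ne0$, then (c) holds and $uv\ne0$ on all of $\Omega$.} Let $O$ be the connected component of $\{uv\ne0\}\subseteq\Omega$ which contains the disc. By analyticity and continuity, $\phi=r_1X$, $\psi=r_2Y$ and $m_2\tX J=m_1\tY$ on the closure of $O$ in $\Omega$. There $XY\ne0$, since $\phi,\psi>0$, and
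\begin{equation}\label{eq:uv}
\tX u=(1-\eta)X,\qquad\tY v=(1-\eta)Y.
\end{equation}
So $uv\tX\tY\ne0$ on this closure. Hence $O$ is closed in $\Omega$, and $O=\Omega$. We call such a time $t$ special.

\emph{Step 3: there is a special time.} By Lemma \ref{lem:mono} there is a box on which $R_y>0$. By Step 1, $J$ is not constant on any open part of it, so we may shrink the box to make $uv\ne0$. If none of its times is special, Lemma \ref{lem:slice} leaves only alternative (b) at each time. The time interval is then covered by the four relatively closed sets $\{t:D_iJ(t,\cdot)\equiv0\}$. One of them contains an interval, contrary to Step 1.

\emph{Step 4: every time is special.} Fix a disc with closure in $\Omega$. At a special time, $uv\ne0$ on its closure, and (a) and (b) fail on it. These properties persist at nearby times, so the special times form an open set by Lemma \ref{lem:slice} and Step 2. On a component of this set, $r_1=\phi_x$, $x_0=x-\phi/\phi_x$ and similarly $r_2,y_0$ are smooth in $t$. Substituting (c) in \eqref{eq:evol} gives
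\[
(1-\eta)\{x_0'Y-y_0'X-(r_2-r_1)XY\}=(r_2-r_1)\tX\tY.
\]
The coefficient of $X^2$ shows that $r_1=r_2$, and then $x_0'=y_0'=0$. So \eqref{eq:special} holds on the component. By continuity it also holds at any endpoint in $(0,\tau)$, and such an endpoint would be special. Hence the component is $(0,\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
By continuity, the two models have the same $f_1,f_2$ on $(0,\tau)\times\mathcal Z$. Consider a direction $\vek e$ with $(\vek e^\top\al,\vek e^\top\be)\ne(0,0)$. By Lemma \ref{lem:mono}, $F_1$ is strictly monotone along $\vek e$ if these two numbers have opposite signs, and $F_1+F_2$ is strictly monotone otherwise. So $(F_1,F_2)$ is constant along $\vek e$ exactly when $\vek e$ is orthogonal to $\al$ and $\be$. Hence $\mathrm{span}(\al,\be)=\mathrm{span}(\tilde\al,\tilde\be)$, which proves (i).

For (ii), write the scores of the second model as $\tx=c_{11}x+c_{12}y$ and $\ty=c_{21}x+c_{22}y$. Increasing $x$ with $y$ fixed strictly increases both $F_1$ and $F_1+F_2$. If $c_{11}\le0$, Lemma \ref{lem:mono} applied to the second model shows that the increase of $F_1+F_2$ requires $c_{21}>0$, and then $F_1$ cannot increase. So $c_{11}>0$, and likewise $c_{22}>0$. After positive rescaling, $\tx=x+m_1y$ and $\ty=y+m_2x$. Exchanging the two models shows that the inverse map also has a positive diagonal. That diagonal is $1/(1-\eta)$, so $\eta<1$.

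The identity \eqref{eq:key} for the second model gives \eqref{eq:alt}. If $(m_1,m_2)=(0,0)$ we are done. Otherwise Lemma \ref{lem:global} applies and $R=m_1Y\tY/(m_2X\tX)$. As $S_{\tx},S_{\ty}<0$, we have $u,v>0$. By \eqref{eq:uv} and the positivity of $\phi,\psi$, the five functions $X,Y,\tX,\tY,r$ have a common constant sign. It is also the sign of
\[
R_y/R=1/Y+(1-\eta)X/(\tX\tY);
\]
so it is positive by Lemma \ref{lem:mono}. Since $R>0$, we have $m_1/m_2>0$. Multiplying $x$ and $\tx$ by $(m_2/m_1)^{1/2}$ makes $m_1=m_2=m$, where $m^2=\eta<1$. By \eqref{eq:uv}, $\tX S_{\tx}=XS_x$, so $\tilde\phi=r\tX$, and similarly $\tilde\psi=r\tY$. This proves \eqref{eq:twin}. Finally, the lines of poles and of zeros of the rational function $R$ determine $m_1$ and $m_2$, so there is no third solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Consider the norms
\[
L(s,t):=(s^2+2mst+t^2)^{1/2},\qquad\tilde L(s,t):=\{(s^2-2mst+t^2)/(1-m^2)\}^{1/2}.
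\]
We first modify them outside a cone around the diagonal. The function $q(w):=L(1-w,w)$ is convex on $[0,1]$, with $q(1/2)>0=q'(1/2)$. Keep these two values, and multiply $q''$ by a smooth cutoff with values in $[0,1]$ which equals one near $1/2$. Redefine $L(s,t):=(s+t)q\{t/(s+t)\}$ on the positive quadrant. If the cutoff has short support, then $q$ is close to a positive constant in $C^1$. So the partial derivatives $L_1=q-wq'$ and $L_2=q+(1-w)q'$ are positive, while $L_{12}\le0$ by convexity. Hence $\exp(-L)$ is a joint survival function with exponential margins and smooth positive density $(L_1L_2-L_{12})\exp(-L)$. Its copula satisfies Assumption \ref{as:smooth}. Treat $\tilde L$ in the same way.

Let $\vek Z$ be uniform on a square centered at zero. Put $X=1+z_1$, $Y=1+z_2$, $\tX=X+mY$ and $\tY=Y+mX$. Choose the square so small that $(X,Y)$ and $(\tX,\tY)$ stay inside the cones where the norms were not modified. Let $P(T>t,C>t'\mid\vek z)$ be $\exp\{-L(tX,t'Y)\}$ in the first model and $\exp\{-\tilde L(t\tX,t'\tY)\}$ in the second. The marginal hazard rates are constant multiples of $X,Y$ and of $\tX,\tY$. Direct calculation gives $\tilde L(\tX,\tY)=L(X,Y)=:L_0$, and in both models
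\[
f_1=X\tX L_0^{-1}\exp(-tL_0),\qquad f_2=Y\tY L_0^{-1}\exp(-tL_0).
\]

(ii) With $\Phi$ the standard Gaussian distribution function, put
\[
\lambda:=1+t\Phi(z_1),\qquad\mu:=\exp\{(\tau+3)t\}\{1+t\Phi(z_2)\},\qquad S:=\lambda/\mu,\qquad f_1:=\lambda S=\mu S^2.
\]
Then $S=1$ at $t=0$, and $-S_t/S\ge\tau+2>\lambda$ on $[0,\tau]$. So $f_2:=-S_t-f_1$ is positive there. In the first model take $K(a,b)=ab$, $a=\exp(-\int_0^t\lambda)$ and $b=S/a$. In the second take the Clayton copula $K(a,b)=(1/a+1/b-1)^{-1}$, with $1/a=1+\int_0^t\mu$ and $1/b=1+1/S-1/a$. In both, $b$ starts at one and decreases on $[0,\tau]$, since $-\partial_t\log b=f_2/S$ in the first and $\partial_t(1/b)=f_2/S^2$ in the second. Extend $b$ to any survival function beyond $\tau$. Both models have subdensities $f_1,f_2$ on $[0,\tau]$. The function $a$ is strictly decreasing in $z_1$ and free of $z_2$ in the first model, and conversely in the second.
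\end{proof}

\begin{lemma}\label{lem:sign}
If Assumption \ref{as:lin} holds and $\vek V$ has a nonsingular covariance matrix, then $\de^{(k)}=\Sig\bxi_k$ with $\bxi_k$ as in \eqref{eq:sign}. The constants $\zeta_{kl}$ depend only on the distribution of $(T,C,\vek V)$.
\end{lemma}
\begin{proof}
For a bounded function $F$, linearity of $E(\vek Z|\vek V)$ gives $E\{\vek ZF(\vek V)\}=\Sig(c\al+c'\be)$, where $(c,c')$ are the population least-squares coefficients of $F(\vek V)$ on $\vek V$. As $E(V_1|V_2)$ is linear,
\[
c=E[\cov\{V_1,F(\vek V)\mid V_2\}]/E\{\mathrm{Var}(V_1|V_2)\};
\]
and the denominator is positive. By Chebyshev's association inequality, $c\le0$ if $F$ is nonincreasing in $x$, and $c>0$ if it is strictly increasing in $x$. Apply this to $F_2$ and to $F_1+F_2$ at time $\tau$ to get $\zeta_{21}\ge0$ and $\zeta_{11}-\zeta_{21}>0$. The argument for $c'$ is symmetric.
\end{proof}

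\begin{proof}[Proof of Theorem \ref{thm:sis}]
In the nonsingular case, \eqref{eq:unmix} gives $\de^{(1)}+\theta_1^0\de^{(2)}=\nu\Sig\al$ with $0\le\theta_1^0<1$, and \eqref{eq:lower} follows. Otherwise $V_2=cV_1$ almost surely. By Lemma \ref{lem:mono}, $F_1+1(c>0)F_2$ is then strictly increasing in $V_1$. Linearity of $E(\vek Z|V_1)$ gives $\de^{(1)}+1(c>0)\de^{(2)}=\nu\Sig\al$ with $\nu>0$, and \eqref{eq:lower} follows again.

The rest is the standard argument of Fan and Song (2010). The variables $Z_jN^{(k)}(\tau)$ are uniformly sub-Gaussian. So $\max_{j,k}|d_j^{(k)}-\delta_j^{(k)}|\le\gamma_n/4$ outside an event of probability at most $4p_n\exp(-c_3n^{1-2\kappa})$. Put $\Delta_j:=|\delta_j^{(1)}|+|\delta_j^{(2)}|$. Outside that event,
\[
\mathrm M\subseteq\{j:\Delta_j\ge2\gamma_n\}\subseteq\widehat{\mathrm M}\subseteq\{j:\Delta_j>\gamma_n/2\}.
\]
By the Cauchy-Schwarz inequality, $(\vek e^\top\de^{(k)})^2\le\vek e^\top\Sig\vek e$ for every $\vek e$. Hence $\sum_j\Delta_j^2\le4\lambda_{\max}(\Sig)$, which bounds the size of the last set as claimed.
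\end{proof}

To obtain a rate, we also need the linearization of \eqref{eq:E1}--\eqref{eq:E2} at $m_1=m_2=0$ to have only the trivial solution.

\begin{lemma}\label{lem:local}
Suppose that $m_2J_y=m_1A$ and $m_1(1/J)_x=m_2B$ on $(0,\tau)\times\Omega$, for some $(m_1,m_2)\ne(0,0)$. Then the model is exceptional on $\Omega$.
\end{lemma}
\begin{proof}
As in Lemma \ref{lem:global}, $m_1m_2=0$ would give $R_x\equiv0$ or $R_y\equiv0$. So $c:=m_1/m_2$ is finite and nonzero. Fix $t$. Since $J_{yy}=0$, we can write $J=q_0(x)+yq_1(x)$. Since $(1/J)_{xx}=0$, we have the polynomial identity in $y$
\[
(q_0+yq_1)(q_0''+yq_1'')=2(q_0'+yq_1')^2.
\]
Where $q_1\ne0$, evaluate it at $y=-q_0/q_1$. Where $q_1=0$, take the coefficient of $y^2$. In both cases $q_0q_1'=q_0'q_1$, that is, $(\log J)_{xy}=0$. Hence $J=L_2(y)/L_1(x)$ with $L_1,L_2$ positive and affine, with slopes $d_1,d_2$ say. Normalizing $L_1$ to be one at a fixed point makes them smooth in $t$. The hypotheses give
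\[
A=\frac{d_2}{cL_1},\qquad B=\frac{cd_1}{L_2},\qquad\frac{R_y}{R}=\frac{d_2+cd_1}{L_2};
\]
and \eqref{eq:evol} becomes
\[
\frac{\partial_tL_2}{L_2}-\frac{\partial_tL_1}{L_1}=(d_2+cd_1)\Big(\frac{\psi}{L_2}-\frac{\phi}{cL_1}\Big).
\]
The set of times with $d_2+cd_1\ne0$ is open, and it is nonempty by Lemma \ref{lem:mono}. At such a time the last display shows that $\phi$ is affine in $x$ and $\psi$ is affine in $y$. Differentiating $cL_1\phi_x=d_2\phi$ and $L_2\psi_y=cd_1\psi$ then gives $(d_2-cd_1)\phi_x=(d_2-cd_1)\psi_y=0$. As $A,B$ are not both zero, $d_2=cd_1\ne0$. Therefore $\phi=r_1X$, $\psi=r_2Y$ and $J=cY/X$, with $r_1,r_2,x_0,y_0$ smooth in $t$.

Now \eqref{eq:evol} reads $x_0'/X-y_0'/Y=2(r_2-r_1)$. So $r_1=r_2$, and $x_0,y_0$ are constant on each component of the set of times. On a component, $R=cY^2/X^2$ does not change with time, so $R_y\ne0$ also at any endpoint in $(0,\tau)$. Hence the component is $(0,\tau)$, and the model is exceptional with $\tX=X$ and $\tY=Y$.
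\end{proof}

The last lemma is a plug-in argument of the kind in Goldstein and Messer (1992), adapted to estimated regressors.

\begin{lemma}\label{lem:plug}
In the setting of Theorem \ref{thm:rate}, suppose that $\|\hat\bxi_k-\bxi_k\|_2=O_P(\varepsilon_n)$ for $k=1,2$. Then the coefficients of the polynomial $\hat Q-Q$ are $O_P(\varepsilon_n)$.
\end{lemma}
\begin{proof}
Condition on the first half of the sample. It suffices to work on an event where $\|\hat\bxi_k-\bxi_k\|_2$ is at most a constant times $\varepsilon_n$, so that $E\|\hat{\vek W}_i-\vek W_i\|=O(\varepsilon_n)$. Write $\hat{\vek G}=H_h*\hat\mu$, where $\hat\mu$ is the vector of empirical measures on $[0,\tau]\times\mathbb R^2$ implicit in step 2. Let $\mu$ be its expectation when $\hat{\vek W}_i$ is replaced by $\vek W_i$. On $(0,\tau)\times\Omega'$, $\mu$ has the smooth density $\vek G=(g,gS,gf_1,gf_2)$, where $g>0$ is the density of $\vek W$. Each subject contributes a measure of bounded mass, and $n^{-1/2}=O(\varepsilon_n)$. Splitting into bias and variance therefore gives, for any test function $\chi$,
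\begin{equation}\label{eq:test}
E\Big\|\int\chi\,\dd(\hat\mu-\mu)\Big\|^2\le\text{constant}\times\varepsilon_n^2\|\chi\|_{C^1}^2.
\end{equation}
Apply this to translates of the derivatives of $H_h$ of order at most four, whose $C^1$ norms are $O(h^{-8})$, and integrate over a neighborhood of the support of $\omega$. By Sobolev's inequality in three dimensions, the $C^2$ norm of $H_h*(\hat\mu-\mu)$ on that support is $O_P(\varepsilon_nh^{-8})$. By Taylor's theorem, the $C^2$ norm of $H_h*\mu-\vek G$ there is $O(h^{10/\sigma})=O(n^{-1/2})$. Consequently
\[
\|\hat{\vek G}-\vek G\|_{C^2}^2=O_P(\varepsilon_n^2h^{-16})=o_P(\varepsilon_n).
\]
In particular, $\hat g$ is bounded away from zero on the support of $\omega$ with probability tending to one.

Each coefficient of $Q$ is the integral against $\omega$ of a function of $\vek G$ and its derivatives of order at most two, and this function is smooth where $g>0$. Expand it to first order and integrate by parts. The error in the coefficient is then $\int\boldsymbol\chi^\top(\hat{\vek G}-\vek G)+o_P(\varepsilon_n)$, with $\boldsymbol\chi$ fixed, smooth and compactly supported. With $\check H_h$ the reflection of $H_h$, the integral equals $\int(\check H_h*\boldsymbol\chi)^\top\dd(\hat\mu-\mu)+O(n^{-1/2})$. The $C^1$ norm of $\check H_h*\boldsymbol\chi$ is bounded in $h$, so \eqref{eq:test} completes the proof.
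\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma \ref{lem:sign}, $\bxi_k$ has at most $s_n$ nonzero entries, and the sub-Gaussian residual $N^{(k)}(\tau)-\vek Z^\top\bxi_k$ has zero expected product with $\vek Z$. By Bernstein's inequality, the sample means of its products with the $Z_j$ are all at most a constant times $(\log p_n/n)^{1/2}$ in absolute value, with probability tending to one. Two standard results now apply. First, a sub-Gaussian design with eigenvalues bounded below satisfies the restricted eigenvalue condition of order $s_n$ with probability tending to one when $s_n\log p_n=o(n)$ (Rudelson and Zhou, 2013). Second, under that condition, if the penalty is at least twice the largest of these sample means in absolute value, the $\ell_2$ error of the lasso is at most a constant times $s_n^{1/2}$ times the penalty (Negahban et al., 2012). Hence $\|\hat\bxi_k-\bxi_k\|_2=O_P(\varepsilon_n)$. For fixed $p$ this is the usual rate of least squares. The norms $\|\bxi_k\|_2$ are bounded, so by \eqref{eq:unmix} it remains to show that $\hat\theta-\theta^0=O_P(\varepsilon_n)$.

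The linear span of the matrices $\vek M_k(t,\vek w)$, over $k=1,2$ and $(t,\vek w)\in(0,\tau)\times\Omega'$, is generated by their values at finitely many points. These points form the finite set in the theorem. If $\omega$ is positive on it, a linear functional which annihilates $\vek M_1,\vek M_2$ on $\{\omega>0\}$ annihilates them everywhere. In the analytic case the same holds for every $\omega\not\equiv0$, by the identity theorem.

For $\theta\in[0,1]^2$, \eqref{eq:sign} shows that the candidate scores are positive multiples of $x+m_1y$ and $y+m_2x$, where
\[
m_1=\frac{\theta_1\zeta_{22}-\zeta_{12}}{\zeta_{11}-\theta_1\zeta_{21}},\qquad m_2=\frac{\theta_2\zeta_{11}-\zeta_{21}}{\zeta_{22}-\theta_2\zeta_{12}}.
\]
Here $1-m_1m_2$ is a positive multiple of $1-\theta_1\theta_2$. The map $\theta\mapsto(m_1,m_2)$ vanishes only at $\theta^0$ and has a nonsingular derivative there. If $\theta\ne(1,1)$ and $Q(\theta)=0$, then \eqref{eq:bilinear} gives \eqref{eq:alt} everywhere, and Lemma \ref{lem:global} forces $\theta=\theta^0$. By Lemma \ref{lem:local}, the map $\theta\mapsto(\vek e_1^\top\vek M_k\vek e_2)_{k=1,2}$ into $L^2(\omega)^2$ has an injective derivative at $\theta^0$. So for some $c>0$,
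\begin{equation}\label{eq:quad}
Q(\theta)\ge c\|\theta-\theta^0\|^2\qquad\text{near }\theta^0.
\end{equation}

The zeros of the polynomial $Q$ in $[0,1]^2$ lie in $\{\theta^0,(1,1)\}$. By the \L{}ojasiewicz inequality (Bochnak et al., 1998, Section 2.6), $Q$ is bounded below on the square by a positive constant times some power of the distance to this set. For large $n$, $\theta^0$ is feasible in step 3, so Lemma \ref{lem:plug} gives $Q(\hat\theta)=O_P(\varepsilon_n)=O_P(n^{-\sigma})$. The distance from $\hat\theta$ to $\{\theta^0,(1,1)\}$ is therefore $o_P(1/\log n)$. As $\hat\theta$ stays at least $1/\log n$ from $(1,1)$, it converges to $\theta^0$ in probability. Finally, $\hat Q(\hat\theta)\le\hat Q(\theta^0)$ and Lemma \ref{lem:plug} give
\[
Q(\hat\theta)\le(Q-\hat Q)(\hat\theta)-(Q-\hat Q)(\theta^0)=O_P(\varepsilon_n)\|\hat\theta-\theta^0\|.
\]
Together with \eqref{eq:quad}, this yields $\hat\theta-\theta^0=O_P(\varepsilon_n)$. The statement on selection follows because $\max_j|\hat\alpha_j-\nu\alpha_j|=o_P(\gamma_n)$.
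\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abbring, J. H. and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. \emph{J. R. Statist. Soc. B} 65, 701--710.

Berry, S., Gandhi, A. and Haile, P. (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. \emph{J. Am. Statist. Ass.} 119, 1044--1054.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Statist. Soc. B} 70, 849--911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. \emph{Ann. Statist.} 38, 3567--3604.

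Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1306--1328.

Gorst-Rasmussen, A. and Scheike, T. H. (2013). Independent screening for single-index hazard rate models with ultrahigh dimensional features. \emph{J. R. Statist. Soc. B} 75, 217--245. arXiv:1105.3361.

He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. \emph{Ann. Statist.} 41, 342--369.

Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. \emph{Biometrika} 76, 325--330.

Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2025). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.

Lee, S. (2006). Identification of a competing risks model with unknown transformations of latent failure times. \emph{Biometrika} 93, 996--1002.

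Lee, S. and Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. \emph{Econometric Theory} 29, 905--919.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.

Lo, S. M. S. and Wilke, R. A. (2017). Identifiability of the sign of covariate effects in the competing risks model. \emph{Econometric Theory} 33, 1186--1217.

Negahban, S. N., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27, 538--557.

Pirio, L. and Tr\'epreau, J.-M. (2005). Tissus plans exceptionnels et fonctions th\^eta. \emph{Ann. Inst. Fourier} 55, 2209--2237.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59, 3434--3447.

Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

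Song, R., Lu, W., Ma, S. and Jeng, X. J. (2014). Censored rank independence screening for high-dimensional survival data. \emph{Biometrika} 101, 799--814.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.

Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\par}

\end{document}
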